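\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}

\title{Near-Optimal Convergence Rates for t-SNE\\ with Sparse Neighbourhoods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We compare the t-SNE loss of $n$ independent points with its population counterpart when each point has only $k$ neighbours. For nearest neighbour affinities and any distribution without distance ties, in any dimension, the two optimal losses differ in expectation by $O\big(\log n\sqrt{\log^3 k\,\log(2\Gamma)/k}\big)$, where $\Gamma\le n/k$ measures the imbalance of the degrees. Hence $\log^{3+\epsilon}n$ neighbours always suffice for consistency, and $\log^{2+\epsilon}n$ suffice for balanced degrees. A lower bound of order $\log n/\sqrt k$ shows that the exponent $2$ cannot be reduced. The upper bound rests on an extension theorem: every embedding of the sample of diameter at most $n^4$, optimal or not, extends to the population with exactly the same scatter plot and almost no additional attraction energy. We obtain the same rate for the original perplexity-calibrated affinities when the data distribution is Ahlfors regular.
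\end{abstract}

\section{Introduction}

The t-SNE algorithm \cite{MH08} is a standard tool for drawing high-dimensional data in the plane. It links every observation to a few near neighbours and looks for a scatter plot that reproduces these links. The plot is commonly read as a statement about the population behind the data. Yet the method fits two unconstrained parameters per observation to a very sparse graph. This raises a basic statistical question: how many neighbours are needed before the loss attained on the sample reflects what is attainable on the population?

{\bf Guarantees for clustered data.} The first rigorous results on t-SNE concern its optimization dynamics. If the data consist of well separated clusters, the early exaggeration phase recovers them \cite{LS19,AHK18,CM22}. These works make no claim about the minimum of the loss for a general distribution.

{\bf Large sample limits.} The work closest to ours is \cite{AF23}. It proves convergence of optimal t-SNE embeddings to the solution of a population variational problem when the perplexity, the effective number of neighbours, is proportional to the sample size. It gives no rate. In practice the perplexity is usually a vanishing fraction of the sample size. For this sparse regime, \cite{MP24} identify continuum energies, show that the embeddings themselves have no limit, and propose a rescaled model that does. In \cite{CHMP26} a non-convex continuum energy is derived after a spatial rescaling. To our knowledge, it has remained open whether the minimum of the unmodified loss is consistent for sparse neighbourhoods. The difficulty is that one must control all embeddings of the sample at once, including those that follow no regular map.

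{\bf Subsampling of pairwise objectives.} The analogous question for finitely many labels is classical. The optimum of a dense constraint satisfaction problem is preserved on a small random set of variables \cite{GGR98,AFKK03}, and so is the free energy of a dense Ising model \cite{JKM18}. The optimal sample size for Max-Cut was found recently \cite{BK26,BW26}, and sparser instances are treated in \cite{FS02,BHHS11,BW26}. These theorems concern sums of local terms over a finite alphabet. In t-SNE the labels range over the plane, the attraction is unbounded, and a normalizing constant couples all pairs. Continuous labels with a prescribed distribution occur in empirical optimal transport \cite{HSM24} and Gromov--Wasserstein problems \cite{ZGMS24,LOW26}. There the cost is fixed, whereas ours concentrates on a vanishing fraction of the pairs.

{\bf Contribution.} We prove consistency of the optimal t-SNE loss with polylogarithmically many neighbours. With $k$ neighbours the error is $\log n/\sqrt k$, up to a factor $\log^{3/2}k$ and a factor that depends on the degrees. The latter is constant for balanced degrees and is always $O(\sqrt{\log n})$. For nearest neighbour affinities we assume no smoothness, manifold structure or bound on the dimension. We also give a distribution with constant degrees whose error is at least of order $\log n/\sqrt k$. For balanced degrees, the worst-case threshold for consistency is therefore $k=\log^{2+o(1)}n$.

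The main step is an extension theorem that holds simultaneously for all embeddings of polynomial diameter, and thus does not depend on how the embedding was computed. Its proof describes the relevant dual potentials by a small number of randomly placed discs, at a cost of $O(\log k)$ bits each. This cost does not grow with $n$, which is what gives the sharp power of $\log n$.

{\bf Organization.} Section 2 defines the two losses and the affinities. Section 3 states the results and outlines the argument, and Section 4 presents the example behind the lower bound. The Appendix contains the proofs of the results of Section 3.

\section{Setup}

Let $\mu$ be a Borel probability measure on a complete separable metric space $(\cX,\dist)$, and let $X_1,\dots,X_n$, $n\ge3$, be independent with law $\mu$. Sums over $i\ne j$ run over the $n_2:=n(n-1)$ ordered pairs. The letters $C,c$ denote positive constants that may change from line to line. They are absolute unless we say otherwise.

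\subsection{The t-SNE Loss}

For $v\in\R^2$ put
\[
w(v):=\frac1{1+|v|^2},\qquad a(v):=\log(1+|v|^2).
\]
\emph{Sample affinities} are symmetric numbers $p_{ij}\ge0$, computed measurably from the data, with $\sum_{i\ne j}p_{ij}=1$. An embedding $y=(y_1,\dots,y_n)\in(\R^2)^n$ defines $Z(y):=\sum_{i\ne j}w(y_i-y_j)$ and $q_{ij}:=w(y_i-y_j)/Z(y)$. Its loss is
\[
L_n(y):=\sum_{i\ne j}p_{ij}\log\frac{p_{ij}}{q_{ij}}=H_n+A_n(y)+\log R_n(y),
\]
where the entropy, attraction and repulsion terms are
\[
H_n:=\sum_{i\ne j}p_{ij}\log(n_2p_{ij}),\qquad A_n(y):=\sum_{i\ne j}p_{ij}\,a(y_i-y_j),\qquad R_n(y):=\frac{Z(y)}{n_2}.
\]

A \emph{population affinity} is a symmetric probability density $S$ with respect to $\mu\otimes\mu$. The loss of a measurable map $f:\cX\to\R^2$ is $L(f):=H+A(f)+\log R(f)$, where, for independent $X,X'\sim\mu$,
\[
H:=\E\,(S\log S)(X,X'),\qquad A(f):=\E\,S(X,X')\,a(f(X)-f(X')),\qquad R(f):=\E\,w(f(X)-f(X')).
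\]
Both losses are Kullback--Leibler divergences and hence nonnegative. We wish to compare
\[
L_n^*:=\inf_yL_n(y)\qquad\text{and}\qquad L^*:=\inf_fL(f).
\]
The \emph{scatter plot} of $y$ is the measure $\pi_y:=\frac1n\sum_i\delta_{y_i}$. The scatter plot of $f$ is the law $f_\#\mu$ of $f(X)$.

\subsection{Affinities}

The usual affinities arise from conditional probabilities $p_{j|i}$ and a kernel $K$ by symmetrization,
\[
p_{ij}=\frac{p_{j|i}+p_{i|j}}{2n},\qquad S(x,x')=\frac{K(x,x')+K(x',x)}2.
\]
For the two constructions below we exclude ties.

\begin{assumption}[No Ties]\label{ass:ties}
For every $x\in\cX$, the law of $\dist(x,X)$ has no atoms.
\end{assumption}

{\bf Nearest neighbour affinities.} For an integer $2\le k\le n-1$, let $p_{j|i}=1/k$ if $X_j$ is one of the $k$ nearest neighbours of $X_i$, and $p_{j|i}=0$ otherwise; see e.g.\ \cite{BBK22}. With $\rho:=k/(n-1)$, the population kernel is
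\[
K(x,x'):=\rho^{-1}\,\one\big[\mu\{\dist(x,\cdot)\le\dist(x,x')\}\le\rho\big].
\]

{\bf Gaussian affinities.} For a perplexity $\kappa$, the original algorithm takes $p_{j|i}\propto\exp(-\hat\beta_i\dist(X_i,X_j)^2)$, where $\hat\beta_i$ is chosen so that $p_{\cdot|i}$ has entropy $\log\kappa$. With $\rho:=\kappa/(n-1)$, the population kernel $K(x,\cdot)$ is the $\mu$-density proportional to $\exp(-\beta_x\dist(x,\cdot)^2)$, where $\beta_x$ solves $\int (K\log K)(x,\cdot)\,d\mu=\log(1/\rho)$.

In both cases $L^*$ depends only on $\mu$ and on the relative neighbourhood size $\rho$.

\section{Main Results}

\subsection{Assumptions and Main Results}

The general theorems apply to any pair of sample and population affinities under one condition.

\begin{assumption}[Neighbourhood Size]\label{ass:size}
The measure $\mu$ has no atoms, and $S\le n/k$ for some real number $k\in[2,n]$.
\end{assumption}

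Two further quantities enter the rate. The first is the second moment of the degree,
\[
\Gamma:=\int\deg(x)^2\,d\mu(x)\in[1,n/k],\qquad \deg(x):=\int S(x,x')\,d\mu(x').
\]
It is large when a few points, known as hubs, are neighbours of very many others. The second is the error in the affinities,
\[
\hat\eta:=\sum_{i\ne j}\Big|p_{ij}-\frac{S(X_i,X_j)}{n_2}\Big|,\qquad \eta:=\E\,\hat\eta.
\]
We set
\[
r_n:=\log n\left(\eta+\sqrt{\frac{\log^3k\,\log(2\Gamma)}{k}}\right).
\]

{\bf Extension property.} Whatever scatter plot is drawn from the sample, the population can be embedded onto the same plot at nearly the same cost.

\begin{theorem}[Extension Property]\label{thm:ext}
Let Assumption \ref{ass:size} hold. There is a random variable $\Delta\ge0$ with $\E\Delta\le Cr_n$ and the following property. For every embedding $y$ of diameter at most $n^4$ there is a measurable $f:\cX\to\R^2$ with $f_\#\mu=\pi_y$ such that
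\begin{equation}\label{eq:ext}
L(f)\le L_n(y)+\frac{n}{Z(y)}+\Delta
\end{equation}
and
\begin{equation}\label{eq:cross}
A(f,y):=\frac1n\sum_{i=1}^n\int S(X_i,x)\,a(y_i-f(x))\,d\mu(x)\le A_n(y)+\Delta.
\end{equation}
\end{theorem}

Inequality \eqref{eq:cross} ties $f$ to $y$. On average, new points land about as close to their sampled neighbours as the sampled points do. The term $n/Z(y)$ is the self-repulsion of the atoms of $\pi_y$, which the sample loss omits. In Appendix \ref{app:III} we show that shrinking $y$ reduces it to $3/\sqrt k$, at an expected cost of order $r_n$.

{\bf Rates of convergence.} For the optimal values no restriction on the embeddings is needed.

\begin{theorem}\label{thm:main}
Under Assumption \ref{ass:size} we have $\E|L_n^*-L^*|\le Cr_n$.
\end{theorem}

\begin{corollary}[Nearest Neighbour Affinities]\label{cor:knn}
Under Assumption \ref{ass:ties}, the $k$-nearest neighbour affinities satisfy
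\[
\E|L_n^*-L^*|\le C\log n\,\sqrt{\frac{\log^3k\,\log(2\Gamma)}{k}}.
\]
Here $\log(2\Gamma)\le\log n$ in every metric space, and $\log(2\Gamma)\le Cd$ in Euclidean $\R^d$.
\end{corollary}

\begin{corollary}[Gaussian Affinities]\label{cor:gauss}
Let Assumption \ref{ass:ties} hold. Suppose that $\cX$ has diameter at most $1$ and that $\mu$ is Ahlfors regular: for some $c_0\ge1$ and $d>0$,
\[
c_0^{-1}s^d\le\mu\{\dist(x,\cdot)\le s\}\le c_0s^d\qquad\text{for all }x\in\cX,\ 0<s\le1.
\]
Then the Gaussian affinities with perplexity $2\le\kappa\le(n-1)/2$ satisfy
\[
\E|L_n^*-L^*|\le C_{c_0,d}\,\log n\,\sqrt{\frac{\log^3\kappa}{\kappa}}.
\]
\end{corollary}

Fix $\epsilon>0$. By Corollary \ref{cor:knn}, the error tends to zero uniformly over all distributions without ties once $k\ge\log^{3+\epsilon}n$. If $\Gamma$ is at most polylogarithmic in $n$, then $k\ge\log^{2+\epsilon}n$ is enough. This includes every fixed Euclidean dimension. The same size of perplexity suffices in Corollary \ref{cor:gauss}. When the neighbourhood size is proportional to $n$, as in \cite{AF23}, both corollaries give the rate $n^{-1/2}\log^{5/2}n$. The dimension never enters the exponent.

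{\bf Few neighbours do not suffice.} For bounded $\Gamma$, Corollary \ref{cor:knn} is sharp up to the factor $\log^{3/2}k$.

\begin{theorem}[Lower Bound]\label{thm:lower}
There are absolute constants $c,k_0>0$ with the following property. If $k_0\le k\le n^{1/5}$ and $k$ divides $n-1$, then some distribution on a Euclidean space satisfies Assumption \ref{ass:ties} and, for the $k$-nearest neighbour affinities,
\[
\Gamma=1,\qquad L^*=0,\qquad \E L_n^*\ge c\,\frac{\log n}{\sqrt k}.
\]
\end{theorem}

In particular, uniform consistency fails for $k=O(\log^2n)$, even for distributions with constant degrees.

\begin{remark}[Scope]
For distributions with very large hubs, our bounds leave the threshold between $\log^2n$ and $\log^{3+o(1)}n$. The dimension in Theorem \ref{thm:lower} grows with $n$, so fewer neighbours may suffice in a fixed dimension. Finally, $L^*$ is the population optimum at the same relative neighbourhood size $\rho$. We do not study its behaviour as $\rho\to0$, and there is no conflict with the non-convergence of embeddings in \cite{MP24}.
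\end{remark}

\subsection{Outline of Proof}

For an embedding $y$ and a map $f$ we split
\begin{equation}\label{eq:decomp}
L(f)-L_n(y)=\underbrace{H-H_n}_{\mathcal I}+\underbrace{A(f)-A_n(y)}_{\mathcal{II}}+\underbrace{\log\big(R(f)/R_n(y)\big)}_{\mathcal{III}}.
\end{equation}
The term $\mathcal I$ does not involve the embedding and is controlled by a variance bound. The term $\mathcal{III}$ depends only on the two scatter plots. By requiring $f_\#\mu=\pi_y$ we reduce it to the diagonal contribution $n/Z(y)$.

The work lies in $\mathcal{II}$. The minimax theorem and transport duality bound it by an empirical process over the potentials
\[
\phi(x)=\min_z\Big\{\psi(z)+\int S(x,x')\,a(z-v)\,d\gamma(x',v)\Big\}.
\]
Here $\gamma$ describes the positions of the other points, and $\psi(z)$ is an arbitrary price for occupying the position $z$. Dual certificates were used for subsampling in \cite{AFKK03,JKM18}. Our class of potentials depends on the sample, and we symmetrize it over the double sample, as in \cite{CEHS02}.

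For balanced degrees, we approximate a potential to accuracy $\log n/\sqrt t$ from about $nt/k$ random \emph{seeds}, of which each data point sees about $t$. The seeds estimate the integral, in the manner of Maurey's method \cite{P81} and of exhaustive sampling \cite{GGR98}. In addition, each seed draws a disc of random size near its own position and records the cheapest point in it. This replaces $\psi$ by a short list, although $\psi$ has no regularity at all.

Writing down a position would take $\log n$ bits. However, only distances between seeds seen by a common data point matter. Counting their patterns with Warren's theorem, as is done for low-rank matrices in \cite{SAJ04}, gives $O(\log k)$ bits per seed. Each dyadic value of $t\le k$ then contributes
\[
\frac{\log n}{\sqrt t}\cdot\sqrt{\frac{t\log k}{k}}=\log n\,\sqrt{\frac{\log k}k}
\]
to a chaining sum with $O(\log k)$ terms. Unbalanced degrees are split into dyadic classes, which costs the factor $\sqrt{\log(2\Gamma)}$.

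\section{Analytical Illustration}\label{sec:example}

Theorem \ref{thm:lower} uses data for which t-SNE should be ideal. Let $M=(n-1)/k$, let $U$ be uniform on $\{1,\dots,M\}$, and let $G$ be independent and uniform on the unit sphere of $\R^d$, with $d$ large. Put
\begin{equation}\label{eq:example}
X=(10\,e_U,\,G)\in\R^{M+d}.
\end{equation}
This distribution has $M$ well separated clusters of mass $\rho=1/M$, and it satisfies Assumption \ref{ass:ties}. Almost everywhere $S=M\,\one[U=U']$, so $\Gamma=1$ and $H=\log M$. Collapse each cluster to a point and move these points apart. Then $A(f)=0$ and $R(f)\to1/M$, whence $L^*=0$.

In the sample, a constant fraction of the clusters fall short of their expected size by about $\sqrt k$ points. Their members must find neighbours elsewhere. These links carry a fraction of order $1/\sqrt k$ of the affinity and are essentially random. Appendix \ref{app:lower} shows that no planar embedding can accommodate most of them, and that they cost order $\log n$ per unit of affinity.

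\appendix

\section{Preliminaries}

Put $\Lambda:=n^4$, let $B\subset\R^2$ be the closed disc of radius $\Lambda$ about the origin, and let $D:=\log(1+4\Lambda^2)$. Then $1\le D\le C\log n$, and $0\le a(z-v)\le D$ for $z,v\in B$. The losses are translation invariant, so an embedding of diameter at most $\Lambda$ may be assumed to lie in $B^n$.

We write $\mu(\phi)=\int\phi\,d\mu$ and $\hat\mu=\frac1n\sum_i\delta_{X_i}$. The symbols $\eps_1,\eps_2,\dots$ denote independent uniform signs.

Let $m$ be a finite measure on a finite set $\cX$. We call a triple $(Y,\psi,\gamma)$ \emph{$m$-admissible} if $Y\subset B$ is finite and nonempty, $\psi:Y\to[0,\infty)$ has minimum $0$, and $\gamma$ is a finitely supported nonnegative measure on $\cX\times B$ whose first marginal is at most $m$.

We use three standard facts.
\begin{enumerate}
\item[(F1)] For a finite set $F$ of vectors of Euclidean norm at most one, $\E\max_{u\in F}\langle\eps,u\rangle^2\le C\log(2|F|)$.
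\item[(F2)] For $v_1,\dots,v_q\in\R^2$ we have $\E\sup_F|\sum_{s\le q}\eps_s\one[v_s\in F]|^2\le Cq$, where $F$ ranges over the complements of open discs. This is the maximal inequality for a class of bounded VC dimension \cite[Sections 2.6 and 2.14]{VW96}.
\item[(F3)] A family of $P$ polynomials of degree at most two in $V$ real variables has at most $(16e(1+P/V))^V$ sign patterns in $\{-,0,+\}^P$; see \cite{W68} and \cite[Corollary 2.1]{GJ95}.
\end{enumerate}

\section{Error Bounds}

We treat the three terms of \eqref{eq:decomp} in turn, under Assumption \ref{ass:size}.

\subsection{Bounding $\mathcal I$}

\begin{proposition}\label{prop:I}
We have $\E|H_n-H|\le C\log n\,(\eta+k^{-1/2})$.
\end{proposition}

\begin{proof}
Let $g(u)=u\log u$. We have $|g'|\le1+2\log n$ on $[1/n,n^2]$ and $|g|\le(\log n)/n$ on $[0,1/n]$. Hence $|g(u)-g(u')|\le C\log n\,(|u-u'|+1/n)$ on $[0,n^2]$. Since $H_n=n_2^{-1}\sum_{i\ne j}g(n_2p_{ij})$, the U-statistic $\widetilde H_n:=n_2^{-1}\sum_{i\ne j}g(S(X_i,X_j))$ satisfies
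\[
|H_n-\widetilde H_n|\le C\log n\,(\hat\eta+1/n).
\]
Its mean is $H$, and its variance is at most $\frac2n\E g(S(X,X'))^2$ by \cite{H48}. Finally, $g(S)^2\le1+S^2\log^2n$ and $\E S(X,X')^2\le n/k$, so the variance is at most $C\log^2n/k$.
\end{proof}

\subsection{Bounding $\mathcal{II}$}

Define $\widetilde A_n(y):=n^{-2}\sum_{i\ne j}S(X_i,X_j)\,a(y_i-y_j)$. For $y\in B^n$ we have
\begin{equation}\label{eq:oracle}
\widetilde A_n(y)\le A_n(y)+D\hat\eta.
\end{equation}

\begin{proposition}\label{prop:II}
There is a random variable $\Xi\ge0$ with $\E\,\Xi\le CD\sqrt{\log^3k\,\log(2\Gamma)/k}$ such that every $y\in B^n$ admits a measurable $f$ with $f_\#\mu=\pi_y$ and
\[
\max\{A(f),A(f,y)\}\le\widetilde A_n(y)+\Xi.
\]
\end{proposition}

\begin{proof}
{\bf Reduction to a finite space.} By martingale convergence, $\cX$ has a finite partition into cells of positive measure such that the average $S'$ of $S$ over products of cells satisfies $\E|S-S'|(X,X')\le1/n$. The function $S'$ is a symmetric density bounded by $n/k$. By Jensen's inequality, the second moment of its degree is at most $\Gamma$. Replacing $S$ by $S'$ changes $A(f)$, $A(f,y)$ and $\widetilde A_n(y)$ by at most
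\[
D\,\E|S-S'|(X,X'),\qquad \frac Dn\sum_i\mu\big(|S-S'|(X_i,\cdot)\big),\qquad \frac D{n^2}\sum_{i\ne j}|S-S'|(X_i,X_j),
\]
respectively, for all $B$-valued $f$ and $y$. The sum of these three terms has expectation at most $3D/n$ and can be added to $\Xi$.

We may therefore take $S=S'$ and regard each cell as a single point. As $\mu$ has no atoms, every coupling of the cell distribution with $\pi_y$ is realized by a measurable map. From now on $\cX$ is finite, and we construct such a coupling.

{\bf Duality.} Let $\Phi(m)$ be the class of functions
\[
\phi(x)=\min_{z\in Y}\{\psi(z)+h_\gamma(x,z)\},\qquad h_\gamma(x,z):=\int S(x,x')\,a(z-v)\,d\gamma(x',v),
\]
with $(Y,\psi,\gamma)$ $m$-admissible. Put
\[
\Xi:=\sup_{\phi\in\Phi(\mu+\hat\mu)}(\mu-\hat\mu)(\phi).
\]
The choice $\gamma=0$ shows that $\Xi\ge0$.

Fix $y\in B^n$, and let $Y=\{y_1,\dots,y_n\}$ and $\hat\nu=\frac1n\sum_i\delta_{(X_i,y_i)}$. The bilinear form $\cA(\nu,\gamma):=\nu(h_\gamma)$ on measures over $\cX\times Y$ is symmetric, and $\cA(\hat\nu,\hat\nu)=\widetilde A_n(y)$. Let $\Pi$ be the polytope of couplings of $\mu$ and $\pi_y$. Let $\mathcal G$ be the polytope of nonnegative measures on $\cX\times Y$ with first marginal at most $\mu+\hat\mu$.

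For $\gamma\in\mathcal G$, linear programming duality gives $\psi:Y\to\R$ such that
\[
\min_{\nu\in\Pi}\nu(h_\gamma)=\mu(\phi)-\pi_y(\psi),\qquad \phi(x)=\min_{z\in Y}\{\psi(z)+h_\gamma(x,z)\}.
\]
After adding a constant to $\psi$ we have $\min\psi=0$, and then $\phi\in\Phi(\mu+\hat\mu)$. The definition of $\phi$ also gives $\hat\nu(h_\gamma)\ge\hat\mu(\phi)-\pi_y(\psi)$. Thus $\min_{\nu\in\Pi}\cA(\nu-\hat\nu,\gamma)\le\Xi$ for each $\gamma\in\mathcal G$.

By the minimax theorem, a single $\nu\in\Pi$ satisfies $\cA(\nu-\hat\nu,\gamma)\le\Xi$ for all $\gamma\in\mathcal G$. The choices $\gamma=\nu+\hat\nu$ and $\gamma=\hat\nu$ give
\[
\cA(\nu,\nu)\le\widetilde A_n(y)+\Xi,\qquad \cA(\nu,\hat\nu)\le\widetilde A_n(y)+\Xi.
\]
For a map $f$ realizing $\nu$, the left-hand sides equal $A(f)$ and $A(f,y)$. It remains to bound $\E\,\Xi$.

{\bf Symmetrization.} Let $X_1',\dots,X_n'$ be an independent copy of the sample, with empirical measure $\hat\mu'$, and put $m:=\mu+\hat\mu+\hat\mu'$. The class $\Phi(m)$ contains $\Phi(\mu+\hat\mu)$ and is unchanged when any $X_i$ is exchanged with $X_i'$. Therefore
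\begin{equation}\label{eq:sym}
\E\,\Xi\le\E\sup_{\phi\in\Phi(m)}\frac1n\sum_i\big(\phi(X_i')-\phi(X_i)\big)\le2\,\E\sup_{\phi\in\Phi(m)}\frac1n\sum_i\eps_i\phi(X_i).
\end{equation}

{\bf Splitting by degree.} Let $\lambda_i:=\int S(X_i,\cdot)\,dm\le3n/k$. Given $X_i=x$, this variable has mean at most $3\deg(x)+1/k$ and variance at most $2\deg(x)/k$. Hence $\E\lambda_i\le4$ and $\E\lambda_i^2\le17\Gamma$. Define
\[
I_0:=\{i:\lambda_i\le1\},\qquad I_\ell:=\{i:2^{\ell-1}<\lambda_i\le2^\ell\}\ \ (\ell\ge1),\qquad \theta_\ell:=2^\ell|I_\ell|/n.
\]
Then $\sum_\ell\E\theta_\ell\le1+2\E\lambda_1\le9$. Markov's inequality gives $\E\theta_\ell\le68\,\Gamma2^{-\ell}$ for $\ell\ge1$. We use the Cauchy--Schwarz inequality for $\ell\le\lceil\log_2\Gamma\rceil$ and sum a geometric series for larger $\ell$, to obtain
\begin{equation}\label{eq:theta}
\sum_\ell\sqrt{\E\theta_\ell}\le C\sqrt{\log(2\Gamma)}.
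\end{equation}

Condition on both samples and fix a nonempty class $I_\ell$. We apply Proposition \ref{prop:rad} with the probability measure $m/3$ and
\[
N=|I_\ell|,\qquad u_i=3\cdot2^{-\ell}S(X_i,\cdot)\ \ (i\in I_\ell),\qquad M=\Big\lceil\frac{3n}{2^\ell k}\Big\rceil\le\frac{6n}{2^\ell k}.
\]
The last inequality holds because $2^{\ell-1}<3n/k$. If $\phi\in\Phi(m)$ comes from $(Y,\psi,\gamma)$, then $(2^{-\ell}\phi(X_i))_{i\in I_\ell}$ is the vector \eqref{eq:V} for the triple $(Y,2^{-\ell}\psi,\gamma/3)$. Since $2^\ell\sqrt{NM}\le n\sqrt{6\theta_\ell/k}$ and $N/M\le k\theta_\ell$, we get
\[
\E_\eps\sup_{\phi\in\Phi(m)}\frac1n\sum_{i\in I_\ell}\eps_i\phi(X_i)\le CD\sqrt{\frac{\theta_\ell}k}\,\log^{3/2}(2+k\theta_\ell)\le\frac{CD}{\sqrt k}\Big(\sqrt{\theta_\ell}\,\log^{3/2}k+\theta_\ell\Big).
\]
The second step uses $2+k\theta\le k(1+\theta)$ and $\log^{3/2}(1+\theta)\le C\sqrt\theta$. Summing over $\ell$ and using \eqref{eq:sym} and \eqref{eq:theta} completes the proof.
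\end{proof}

\subsection{Bounding $\mathcal{III}$}\label{app:III}

If $f_\#\mu=\pi_y$, then $R(f)=(Z(y)+n)/n^2$. Consequently
\begin{equation}\label{eq:III}
\mathcal{III}\le\log\big(1+n/Z(y)\big)\le n/Z(y).
\end{equation}

\begin{proposition}\label{prop:III}
For every embedding $y$ there is an embedding $y''$ of diameter at most $\Lambda$ with
\[
n/Z(y'')\le3/\sqrt k,\qquad L_n(y'')\le L_n(y)+3/\sqrt k+4D\hat\eta.
\]
If $y$ has diameter at most $\Lambda$, one can take $y''=sy$ with $s\in(0,1]$.
\end{proposition}

\begin{proof}
Apply Lemma \ref{lem:shrink} to a uniform ordered pair $(i,j)$, with $V=y_i-y_j$, $G=n_2p_{ij}$, $b=n^2$ and $\tau=1/n$. This achieves $R_n\ge n^{-3}$ and increases the loss by at most $1/n$. Lemma \ref{lem:compact} then yields $y'$ of diameter at most $\Lambda$ with $L_n(y')\le L_n(y)+2/n$. If $y$ already has diameter at most $\Lambda$, we take $y'=y$ instead.

Next, put $\tilde p_{ij}:=S(X_i,X_j)/n_2$ and
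\[
\alpha:=\sum_{i\ne j}(p_{ij}-\tilde p_{ij})_+\le\min\{1,\hat\eta\},\qquad p^\circ_{ij}:=\min\{p_{ij},\tilde p_{ij}\}+\alpha/n_2.
\]
Then $p^\circ$ sums to one, $n_2p^\circ_{ij}\le2n/k$ and $\|p-p^\circ\|_1\le2\hat\eta$. Apply Lemma \ref{lem:shrink} to $y'$ with $G=n_2p^\circ_{ij}$, $b=2n/k$ and $\tau=k^{-1/2}$, and let $y''=sy'$. We obtain $R_n(y'')\ge\sqrt k/(2n)$, which gives $n/Z(y'')\le3/\sqrt k$. Exchanging $p$ and $p^\circ$ changes the attraction of each of $y'$ and $y''$ by at most $2D\hat\eta$. Hence $L_n(y'')\le L_n(y')+k^{-1/2}+4D\hat\eta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ext}]
Take $f$ from Proposition \ref{prop:II} and set $\Delta:=|H_n-H|+\Xi+D\hat\eta$. Inequalities \eqref{eq:ext} and \eqref{eq:cross} follow from \eqref{eq:decomp}, \eqref{eq:oracle} and \eqref{eq:III}. Propositions \ref{prop:I} and \ref{prop:II} give $\E\Delta\le Cr_n$.
\end{proof}

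\begin{proof}[Proof of Theorem \ref{thm:main}]
Apply Theorem \ref{thm:ext} to the embedding $y''$ of Proposition \ref{prop:III}, and take the infimum over $y$. This gives $L^*\le L_n^*+6/\sqrt k+4D\hat\eta+\Delta$. Thus $\E(L^*-L_n^*)_+\le Cr_n$.

Conversely, let $L(f)<\infty$. Lemma \ref{lem:shrink}, with $V=f(X)-f(X')$, $G=S(X,X')$, $b=n$ and $\tau=1/n$, gives $f'=sf$ with $R(f')\ge n^{-2}$ and $L(f')\le L(f)+1/n$. Put $y_i=f'(X_i)$, and let $y'$ be the embedding from Lemma \ref{lem:compact}. Then
\[
L_n^*\le L_n(y')\le H_n+\sum_{i\ne j}\frac{S(X_i,X_j)}{n_2}\,a(y_i-y_j)+D\hat\eta+\log\big(R_n(y)+n^{-4}\big).
\]
The sum has mean $A(f')$. By Jensen's inequality, the last term has mean at most $\log R(f')+n^{-2}$. Proposition \ref{prop:I} and the infimum over $f$ give $\E L_n^*\le L^*+Cr_n$. We conclude with
\[
\E|L_n^*-L^*|=\E(L_n^*-L^*)+2\,\E(L^*-L_n^*)_+.\qedhere
\]
\end{proof}

\section{Bounds on the Dual Potentials}

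In this section $m$ is a probability measure on a finite set $\cX$, and $M\ge1$ and $1\le N\le n$ are integers. The functions $u_1,\dots,u_N:\cX\to[0,M]$ satisfy $m(u_i)\le1$. Let $\cV\subset\R^N$ be the set of vectors
\begin{equation}\label{eq:V}
\phi_i=\min_{z\in Y}\{\psi(z)+h_i(z)\},\qquad h_i(z):=\int u_i(x)\,a(z-v)\,d\gamma(x,v),
\end{equation}
with $(Y,\psi,\gamma)$ $m$-admissible. The measure $\gamma_i(v):=\sum_xu_i(x)\gamma(x,v)$ on $B$ has mass at most one, and $h_i(z)=\int a(z-v)\,d\gamma_i(v)$. Thus $0\le h_i\le D$ on $B$, and $0\le\phi_i\le D$. Points with $\psi(z)>D$ never attain the minimum, so we may delete them and assume $\psi\le D$.

\begin{lemma}[Compression]\label{lem:compress}
For every integer $1\le t\le N$ there are a random matrix $b\in\{0,1\}^{N\times Mt}$ and finite sets $\cV_t(b)\subset\R^N$ such that:
\begin{enumerate}
\item[(i)] $\E\log|\cV_t(b)|\le CMt\log(2+t+N/M)$;
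\item[(ii)] for every $\phi\in\cV$, one can couple $b$ with a random vector $\phi^t\in\cV_t(b)$ so that $\E(\phi_i^t-\phi_i)^2\le CD^2/t$ for all $i$.
\end{enumerate}
\end{lemma}

\begin{proof}
{\bf Construction.} Fix $\phi\in\cV$, its triple $(Y,\psi,\gamma)$, and a point $z_0\in Y$ with $\psi(z_0)=0$. Let $T=Mt$. The seeds $s=1,\dots,T$ are generated independently, as follows.
\begin{enumerate}
\item Draw $\xi_s\sim m$.
\item Given $\xi_s=x$, draw independent bits $b_{is}$ with means $u_i(x)/M$. Independently of these, set $v_s=v$ with probability $\gamma(x,v)/m(x)$ for each $v\in B$. With the remaining probability, declare the seed \emph{empty}.
\item Independently draw an offset $\zeta_s$, with density proportional to $w$ on $\{|\zeta|\le3\Lambda\}$, and a radius $\sigma_s$, with density proportional to $1/\sigma$ on $[1/\Lambda,\Lambda]$. Both normalizing integrals are at most $CD$.
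\item If the seed is not empty, let $B_s$ be the closed disc with centre $v_s+\zeta_s$ and radius $\sigma_s$, and let $z_s$ minimize $\psi$ over $Y\cap B_s$. If the seed or this intersection is empty, put $z_s=z_0$.
\end{enumerate}
The law of $b$ does not depend on $\phi$, and
\begin{equation}\label{eq:intensity}
\Prob(b_{is}=1,\ v_s=v)=\gamma_i(v)/M.
\end{equation}
Let $J_i:=\{0\}\cup\{s:b_{is}=1\}$. The count $n_i:=|J_i|-1$ is binomial with mean at most $t$. Write $[u]_t:=(D/t)\lfloor tu/D\rfloor$ and define
\begin{equation}\label{eq:sketch}
h_i^t(z):=\frac1t\sum_{s\text{ not empty}}b_{is}\,[a(z-v_s)]_t,\qquad \phi_i^t:=\min_{s\in J_i}\big\{[\psi(z_s)]_t+h_i^t(z_s)\big\}.
\end{equation}
Let $\cV_t(b)$ consist of all vectors \eqref{eq:sketch} that arise when the set of empty seeds, the points $z_s,v_s\in B$ and the prices $\psi(z_s)\in[0,D]$ vary freely.

{\bf Counting.} Given $b$, the vector \eqref{eq:sketch} is determined by the set of empty seeds, the rounded prices, and the signs of the polynomials
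\[
1+|z_s-v_{s'}|^2-e^{jD/t},\qquad 1\le j\le t,\quad s\in J_i,\quad s'\in J_i\setminus\{0\},\quad 1\le i\le N.
\]
The first two items can be chosen in at most $2^T(t+1)^{T+1}$ ways. The polynomials have $V=4T+2$ variables. Their number $P$ satisfies $\E P\le t\sum_i\E\,n_i(n_i+1)\le3Nt^3$. By (F3) and Jensen's inequality,
\[
\E\log|\cV_t(b)|\le(T+1)\log(2t+2)+(4T+2)\log\big(16e(1+Nt^2/M)\big).
\]
This proves (i).

{\bf Error in the integral.} Fix $i$. By \eqref{eq:intensity} we have $\E h_i^t(z)=\int[a(z-v)]_t\,d\gamma_i(v)$, which is within $D/t$ of $h_i(z)$. For $z,v\in B$,
\[
[a(z-v)]_t=\frac Dt\sum_{j=1}^t\one[a(z-v)\ge jD/t].
\]
As a function of $v$, each indicator is that of the complement of an open disc. Hence
\[
\sup_{z\in B}|h_i^t(z)-\E h_i^t(z)|\le\frac Dt\,\sup_F\Big|\sum_{s=1}^T\big(b_{is}\one[v_s\in F]-\E\,b_{is}\one[v_s\in F]\big)\Big|,
\]
where $F$ ranges over such complements and empty seeds contribute zero. Symmetrize, and apply (F2) conditionally on the seeds. This bounds the second moment of the last supremum by $C\,\E n_i\le Ct$. Therefore
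\begin{equation}\label{eq:field}
\E\sup_{z\in B}|h_i^t(z)-h_i(z)|^2\le CD^2/t.
\end{equation}

{\bf Error from the short list.} Let $z^*\in Y$ attain the minimum defining $\phi_i$, and put
\[
e_i:=\min_{s\in J_i}\{\psi(z_s)+h_i(z_s)\}-\phi_i\ge0.
\]
With $\langle v\rangle:=\sqrt{1+|v|^2}$, define the continuous function
\[
\omega(\sigma):=\int\log\Big(1+\frac{\sigma}{\langle z^*-v\rangle}\Big)\,d\gamma_i(v),\qquad 0\le\sigma\le\Lambda.
\]
We have $a=2\log\langle\cdot\rangle$, the function $\langle\cdot\rangle$ is $1$-Lipschitz, and $\log(1+2x)\le2\log(1+x)$. It follows that
\begin{equation}\label{eq:modulus}
|z-z^*|\le2\sigma\quad\Longrightarrow\quad h_i(z)-h_i(z^*)\le4\omega(\sigma).
\end{equation}
The candidate $z_0$ therefore gives $e_i\le4\omega(\Lambda)$ in every case.

Call a nonempty seed \emph{$\sigma$-good} if $b_{is}=1$, $\sigma_s\le\sigma$ and $z^*\in B_s$. Such a seed satisfies $\psi(z_s)\le\psi(z^*)$ and $|z_s-z^*|\le2\sigma$. By \eqref{eq:modulus}, its existence implies $e_i\le4\omega(\sigma)$.

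To estimate the probability of being good, condition on $b_{is}=1$ and $v_s=v$, and put $\ell:=\langle z^*-v\rangle\ge1$. Given also $\sigma_s=\varsigma$, the event $z^*\in B_s$ means that $\zeta_s$ lies within distance $\varsigma$ of $z^*-v$. This disc is contained in $\{|\zeta|\le3\Lambda\}$. Since $1+|z^*-v+u|^2\le2(\ell^2+|u|^2)$, the event has probability at least
\[
\frac cD\int_{|u|\le\varsigma}\frac{du}{\ell^2+|u|^2}=\frac{c\pi}D\log\Big(1+\frac{\varsigma^2}{\ell^2}\Big).
\]
Now integrate over $\varsigma\in[1/\Lambda,\sigma]$ and use Lemma \ref{lem:log}. The conditional probability of being $\sigma$-good is at least
\[
\frac c{D^2}\Big(\log^2\big(1+\sigma/\ell\big)-\Lambda^{-2}\Big).
\]
For $\sigma<1/\Lambda$ this bound is negative and so remains valid.

The measure $\gamma_i$ has mass at most one. By \eqref{eq:intensity} and the Cauchy--Schwarz inequality, each seed is therefore $\sigma$-good with probability at least $c(\omega(\sigma)^2-\Lambda^{-2})/(MD^2)$. There are $Mt$ independent seeds, and $t\le\Lambda$. Thus
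\[
\Prob\big(e_i>4\omega(\sigma)\big)\le C\exp\big(-ct\,\omega(\sigma)^2/D^2\big),\qquad 0\le\sigma\le\Lambda.
\]
As $\sigma$ varies, $4\omega(\sigma)$ takes every value in $[0,4\omega(\Lambda)]$, an interval that contains the range of $e_i$. Integrating the tail bound gives $\E e_i^2\le CD^2/t$.

{\bf Conclusion.} We have $|\phi_i^t-\phi_i|\le e_i+D/t+\sup_{z\in B}|h_i^t(z)-h_i(z)|$. Together with \eqref{eq:field}, this proves (ii).
\end{proof}

\begin{proposition}\label{prop:rad}
We have $\E\sup_{\phi\in\cV}\langle\eps,\phi\rangle\le CD\sqrt{NM}\,\log^{3/2}(2+N/M)$.
\end{proposition}

\begin{proof}
If $N\le M$, the trivial bound $ND$ suffices. Otherwise choose $J\ge0$ with $2^J\le N/M<2^{J+1}$. It is enough to bound $\E\langle\eps,\phi\rangle$ for an arbitrary selection $\phi=\phi(\eps)\in\cV$.

Given $\eps$, apply Lemma \ref{lem:compress} to $\phi$ independently for $t=2^j$, $0\le j\le J$. Denote the results by $(b^{(j)},\phi^{(j)})$, and put $\phi^{(-1)}:=0$. The conditional law of the matrices does not depend on $\eps$, so they are jointly independent of $\eps$.

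The increment $\phi^{(j)}-\phi^{(j-1)}$ has expected squared norm at most $CND^22^{-j}$. It lies in a finite difference set $F_j$ that depends only on the matrices, with $\E\log(2|F_j|)\le CM2^j\log(2+N/M)$. By the Cauchy--Schwarz inequality and (F1), applied conditionally to the normalized vectors of $F_j$,
\[
\E\langle\eps,\phi^{(j)}-\phi^{(j-1)}\rangle\le C\sqrt{ND^22^{-j}}\,\sqrt{\E\log(2|F_j|)}\le CD\sqrt{NM\log(2+N/M)}.
\]
There are $J+1\le C\log(2+N/M)$ increments. The remainder satisfies
\[
\E\langle\eps,\phi-\phi^{(J)}\rangle\le\E\|\phi-\phi^{(J)}\|_1\le CND\,2^{-J/2}\le CD\sqrt{NM}.\qedhere
\]
\end{proof}

\section{Bounds on the Affinities}

For both constructions of Section 2.2, the triangle inequality gives
\begin{equation}\label{eq:row}
\eta\le\E\sum_{j\ge2}\Big|p_{j|1}-\frac{K(X_1,X_j)}{n-1}\Big|.
\end{equation}
Note also that Assumption \ref{ass:ties} forces $\mu$ to have no atoms.

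\begin{proof}[Proof of Corollary \ref{cor:knn}]
We have $S\le1/\rho\le n/k$. Given $X_1$, the set $\{j\ge2:K(X_1,X_j)>0\}$ is an initial segment in the order of distance from $X_1$. Its size $N_1$ is binomial with mean $k$. The sum in \eqref{eq:row} equals $|N_1-k|/k$, so $\eta\le k^{-1/2}$. Theorem \ref{thm:main} now gives the rate.

The bound $2\Gamma\le2n/k\le n$ always holds. In $\R^d$, Stone's cone covering argument \cite[Lemmas 5.5 and 11.1]{DGL96} shows that, for every $x'$, the points $x$ with $\mu\{\dist(x,\cdot)\le\dist(x,x')\}\le\rho$ have total mass at most $C^d\rho$. Hence $\deg\le C^d$ and $\Gamma\le C^d$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:gauss}]
In this proof the constants depend on $c_0$ and $d$. Fix $x$, write $\ell:=\dist(x,\cdot)^2$, and put
\[
N(\beta):=\mu(e^{-\beta\ell}),\qquad K_\beta:=e^{-\beta\ell}/N(\beta),\qquad E(\beta):=\mu(K_\beta\log K_\beta).
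\]

{\bf The population kernel.} We have $N(\beta)=\int_0^\infty e^{-u}\mu\{\ell\le u/\beta\}\,du$. Hence $N(\beta)\le C\beta^{-d/2}$ for all $\beta>0$, and $N(\beta)\ge c\beta^{-d/2}$ for $\beta\ge1/4$. In the latter range, $0\le\mu(\beta\ell K_\beta)\le2N(\beta/2)/N(\beta)\le C$, and so $|E(\beta)-\frac d2\log\beta|\le C$.

The derivative $dE/d\log\beta$ is the variance of $\beta\ell$ under $K_\beta\,d\mu$. Thus $E$ increases strictly from $0$ to $\infty$, and $\beta_x$ is well defined. From $E(\beta)\le\beta$ and $\rho\le1/2$ we get $\beta_x\ge\log2$. It follows that $c\rho^{-2/d}\le\beta_x\le C\rho^{-2/d}$, and
\begin{equation}\label{eq:Kbound}
K_\beta\le C\rho^{-1}\exp(-c\rho^{-2/d}\ell),\qquad |E(\beta)+\log\rho|\le C\qquad\text{for }\beta\in[\beta_x/2,\,2\beta_x].
\end{equation}
Integrating the first bound in either variable shows that $\Gamma\le C$. Also $S\le n/k$ with $k=\kappa/C$. We may assume $k\ge2$: otherwise the claim is trivial, because constant embeddings show that both optimal losses lie in $[0,C\log n]$. By Theorem \ref{thm:main}, it remains to prove $\eta\le C\kappa^{-1/2}$.

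We first show that $dE/d\log\beta\ge c_1$ for $\beta\ge1/4$, with a constant $c_1\in(0,1]$. Put $s=1/(2\sqrt\beta)$, and fix $\vartheta>0$ with $c_0^2(2\vartheta)^d=1/2$. The ball $\{\dist(x,\cdot)\le\vartheta s\}$ and the shell $\{2\vartheta s<\dist(x,\cdot)\le s\}$ both have mass at least $c$ under $K_\beta\,d\mu$. The values of $\beta\ell$ on these two sets differ by at least $3\vartheta^2/4$. This bounds the variance from below.

{\bf The sample bandwidth.} Condition on $X_1=x$. Let $p^\beta$ be the probability vector proportional to $(K_\beta(X_j))_{j\ge2}$, and put $\hat E(\beta):=\sum_jp_j^\beta\log((n-1)p_j^\beta)$. Almost surely, $\hat E$ increases strictly from $0$ to $\log(n-1)$, and $\hat E(\hat\beta_1)=\log(1/\rho)=E(\beta_x)$.

Fix $\beta\in[\beta_x/2,2\beta_x]$. Let $\bar K$ and $\bar g$ be the averages of $K_\beta$ and of $g:=K_\beta(\log K_\beta-E(\beta))$ over $X_2,\dots,X_n$. Then
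\[
\hat E(\beta)-E(\beta)=\bar g/\bar K-\log\bar K.
\]
The averages have means $1$ and $0$. By \eqref{eq:Kbound} we have $K_\beta^2+g^2\le CK_\beta/\rho$, so both variances are at most $C/\kappa$. Chebyshev's inequality yields
\begin{equation}\label{eq:cheb}
\Prob\big(|\hat E(\beta)-E(\beta)|\ge u\big)\le\frac C{\kappa u^2},\qquad 0<u\le1.
\end{equation}

Let $0<u\le\log2$. If $\hat\beta_1\ge e^u\beta_x$, then $\hat E(e^u\beta_x)\le E(\beta_x)\le E(e^u\beta_x)-c_1u$. The case $\hat\beta_1\le e^{-u}\beta_x$ is symmetric. By \eqref{eq:cheb}, both of the variables
\[
W_1:=\min\{1,|\log(\hat\beta_1/\beta_x)|\},\qquad W_2:=\min\{1,|\hat E(\hat\beta_1)-\hat E(\beta_x)|\}
\]
have tails bounded by $C/(\kappa u^2)$. Their means are therefore at most $C\kappa^{-1/2}$.

{\bf The sample affinities.} The derivative of $p^\beta$ in $\log\beta$ has $\ell_1$-norm at most the standard deviation of $\beta\ell$ under $p^\beta$. This standard deviation equals $(d\hat E/d\log\beta)^{1/2}$. By the Cauchy--Schwarz inequality,
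\[
\|p^{\hat\beta_1}-p^{\beta_x}\|_1\le\min\Big\{2,\ |\log(\hat\beta_1/\beta_x)|^{1/2}\,|\hat E(\hat\beta_1)-\hat E(\beta_x)|^{1/2}\Big\}\le2(W_1+W_2).
\]
Finally, $\sum_j|p_j^{\beta_x}-K(x,X_j)/(n-1)|=|\bar K-1|$ at $\beta=\beta_x$, and this has mean at most $C\kappa^{-1/2}$. By \eqref{eq:row}, $\eta\le C\kappa^{-1/2}$.
\end{proof}

\section{The Lower Bound}\label{app:lower}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
We use the distribution \eqref{eq:example}, for which $\Gamma=1$ and $L^*=0$ were shown in Section \ref{sec:example}. Write $X_i=(10e_{U_i},G_i)$, so that
\[
|X_i-X_j|^2=200\cdot\one[U_i\ne U_j]+2-2\langle G_i,G_j\rangle.
\]
Since $n\ge k_0^5$, we may assume that both $n$ and $k$ are large.

{\bf Good orderings.} A \emph{disc graph} on $\{1,\dots,n\}$ has edge set $\{\{i,j\}:|y_i-y_j|^2\le\tau\}$ for some embedding $y$ and some $\tau\in\R$. By (F3) with $2n+1$ variables, there are at most $n^{3n}$ disc graphs. Call an ordering of the unordered pairs \emph{good} if it has an initial segment $E^*$ with the following two properties:
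\begin{enumerate}
\item every vertex has degree at least $k$ in $E^*$;
\item $E^*$ shares at most $16n$ edges with each disc graph that has at most $n^{3/2}$ edges.
\end{enumerate}

A uniformly random ordering is good with probability tending to one as $n\to\infty$. To see this, generate it by independent uniform marks in $[0,1]$, and let $E^*$ consist of the pairs with mark at most $n^{-3/4}$. The degrees are binomial with mean at least $n^{1/4}/2$, so the first property follows from Chernoff's bound. A fixed graph with at most $n^{3/2}$ edges shares $16n$ or more edges with $E^*$ with probability at most
\[
\big(en^{3/4}/(16n)\big)^{16n}\le n^{-4n}.
\]
A union bound over the disc graphs gives the second property.

For fixed $n$ and $d\to\infty$, the variables $\sqrt d\,\langle G_i,G_j\rangle$, $i<j$, converge jointly to independent standard normals. This follows by writing the $G_i$ as normalized Gaussian vectors and applying the multivariate central limit theorem. We can thus fix $d$ so that the ordering by decreasing inner product is good with probability at least $1/2$. This event is independent of $U_1,\dots,U_n$.

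{\bf Links between clusters.} Let $N_i$ be the number of other sample points in the cluster of $X_i$. It is binomial with mean $k$, variance at least $k/2$, and fourth central moment at most $4k^2$. H\"older's inequality gives $\E(k-N_i)_+=\frac12\E|N_i-k|\ge c\sqrt k$.

Call an ordered pair $(i,j)$ \emph{external} if $U_i\ne U_j$ and $X_j$ is one of the $k$ nearest neighbours of $X_i$. There are $W:=\sum_i(k-N_i)_+$ external pairs, and $\E W\ge cn\sqrt k$. If the ordering is good, each $i$ has at least $k-N_i$ neighbours in $E^*$ outside its cluster. Every external pair is then an edge of $E^*$.

{\bf The loss.} Suppose that the ordering is good, and let $y$ be any embedding. The pairs with $q_{ij}\ge n^{-3/2}$ form a disc graph with at most $n^{3/2}$ edges. Hence the set $F$ of external pairs with $q_{ij}<n^{-3/2}$ has at least $W-32n$ elements. Each of them has $p_{ij}\ge1/(2nk)$. Let $p(F)$ and $q(F)$ be the total masses of $F$. If $F$ is nonempty, then $p(F)/q(F)\ge\sqrt n/(2k)\ge n^{0.3}/2$. The log-sum inequality and $(1-u)\log(1-u)\ge-u$ give
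\[
L_n(y)\ge p(F)\log\frac{p(F)}{q(F)}-p(F)\ge c\log n\cdot\frac{W-32n}{2nk}.
\]
If $F$ is empty, the last expression is nonpositive and still bounds $L_n(y)$ from below. This bound does not depend on $y$, and $W$ is independent of the ordering. Taking expectations, with $k_0$ so large that $\E W\ge64n$, proves the theorem.
\end{proof}

\section{Technical Inequalities}

\begin{lemma}[Shrinking]\label{lem:shrink}
Let $V$ be a random vector in $\R^2$, and let $G$ be a random variable with $0\le G\le b$ and $\E G=1$. For $s\in(0,1]$ put $R_s:=\E\,w(sV)$ and $J_s:=\E[G\,a(sV)]+\log R_s$, and assume $J_1<\infty$. For every $\tau\in(0,1)$ there is an $s$ with $R_s\ge\tau/b$ and $J_s\le J_1+\tau$.
\end{lemma}

\begin{proof}
If $R_1\ge\tau/b$, take $s=1$. Otherwise choose $s$ with $R_s=\tau/b$. This is possible because $R_s$ is continuous and tends to $1>\tau/b$ as $s\to0$. We have
\[
a(sv)-a(v)=\log\big(s^2+(1-s^2)w(v)\big).
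\]
Jensen's inequality under the density $G$ gives $\E[G(a(sV)-a(V))]\le\log(s^2+bR_1)$. Moreover $s^2w(sv)\le w(v)$, so $s^2R_s\le R_1$. Therefore
\[
J_s-J_1\le\log\big(s^2R_s/R_1+bR_s\big)\le\log(1+\tau)\le\tau.\qedhere
\]
\end{proof}

\begin{lemma}[Closing Gaps]\label{lem:compact}
For every embedding $y$ there is an embedding $y'$ of diameter at most $n^4$ such that $a(y_i'-y_j')\le a(y_i-y_j)$ and $w(y_i'-y_j')\le w(y_i-y_j)+n^{-4}$ for all $i,j$.
\end{lemma}

\begin{proof}
In each of the two coordinates, sort the $n$ values and reduce every gap longer than $n^2$ to length $n^2$. No distance increases, and the diameter becomes at most $\sqrt2\,n^3$. A pair whose distance has changed is still at distance at least $n^2$.
\end{proof}

\begin{lemma}\label{lem:log}
For $\ell\ge1$ and $0<\sigma_0\le\sigma$ we have
\[
\int_{\sigma_0}^\sigma\log\Big(1+\frac{\varsigma^2}{\ell^2}\Big)\frac{d\varsigma}{\varsigma}\ge\frac12\Big(\log^2\big(1+\sigma/\ell\big)-\sigma_0^2\Big).
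\]
\end{lemma}

\begin{proof}
For all $x>0$,
\[
\frac{\log(1+x^2)}x\ge\frac{\log(1+x)}{1+x}=\frac12\,\frac d{dx}\log^2(1+x).
\]
This is clear for $x\ge1$. For $x\le1$, concavity gives $\log(1+x^2)\ge x\log(1+x)$. Substitute $x=\varsigma/\ell$, integrate, and use $\log(1+\sigma_0/\ell)\le\sigma_0$.
\end{proof}

\end{document}
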